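# A Short Proof of Superlinear Convergence of Stabilized SQP for Degenerate Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Wright's theorem that stabilized sequential quadratic programming with multiplier adjustment converges superlinearly near a degenerate solution of a nonlinear program. The proof rests on one error bound for the linearized optimality conditions, whose constant is unaffected when a nonnegative multiple of the identity is added to the Hessian. This bound gives the accuracy of the residual, the solvability of the subproblems, and the rate of convergence. Apart from calculus, the only result we quote is Hoffman's bound for linear inequalities.

## 1. Introduction

We study the problem
$$\min_z\ \phi(z)\quad\text{subject to}\quad g(z)\le 0, \tag{1}$$
with $\phi:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, and Lagrangian $\mathcal L(z,\lambda)=\phi(z)+\lambda^Tg(z)$. Fix a point $z^*$, and let $\mathcal S_\lambda$ be the set of multipliers $\lambda^*$ that satisfy the Karush-Kuhn-Tucker (KKT) conditions
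$$\mathcal L_z(z^*,\lambda^*)=0,\qquad g(z^*)\le0,\qquad \lambda^*\ge0,\qquad (\lambda^*)^Tg(z^*)=0. \tag{2}$$
The active set $\mathcal B=\{i\mid g_i(z^*)=0\}$ has two parts. The *strongly active* indices $\mathcal B_+$ are those at which some $\lambda^*\in\mathcal S_\lambda$ is positive, and the *weakly active* indices are $\mathcal B_0=\mathcal B\setminus\mathcal B_+$. We allow $\mathcal B_0$ to be nonempty and the active gradients to be dependent.

Wright [13] showed how to identify $\mathcal B_+$ and $\mathcal B_0$ by linear programming. He used this information to adjust the multiplier in the stabilized sequential quadratic programming (sSQP) method of [12]. His main theorem says that the resulting Algorithm sSQPa converges superlinearly from every point close to the primal-dual solution set. The proof quotes an error bound for the KKT residual and a convergence theorem of Hager [4], and then makes the latter uniform by covering a compact set of multipliers. Our references to [13] are to the December 2000 preprint.

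Fernández and Solodov [2] later proved that sSQP, with stabilization parameter equal to the KKT residual, needs neither an adjustment nor a constraint qualification. Hang and Sarabi [6] extended this result to composite problems. Besides the error bound, their route requires a uniform coercivity estimate on cones that vary with the iterate. One then solves an auxiliary subproblem, bounds its solution, transfers that solution to the true subproblem, and applies the convergence framework of Fischer [3].

Wu, Wang, and Hu [14, Proposition 2.1] recently showed that an error bound alone controls the length of every nearby sSQP step. For the existence of a step, they appeal to [2]. Existence is a separate difficulty: Izmailov and Solodov [8] showed that, with inequality constraints, the usual error bound does not imply it.

Our observation is that a slightly stronger error bound does imply it, and is no harder to prove. If we minimize the subproblem over a ball centered at $z^*$, the multiplier $\theta\ge0$ of the ball adds $\theta I$ to the Hessian. In the standard proof of the error bound, this adds only a nonnegative term that can be discarded. The bound is therefore uniform in $\theta$, and it places the minimizer in the interior of the ball. We thus need no coercivity estimate on varying cones, no reduced subproblem, no covering, and no external convergence theorem.

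Section 2 proves the error bound. Sections 3 and 4 apply it to the multiplier adjustment and to the sSQP step, and Section 5 deduces Wright's theorem.

## 2. Assumptions, Notation, and a Basic Estimate

Write $g^*=g(z^*)$, and let $J=\nabla g(z^*)^T$ be the $m\times n$ Jacobian, with rows $J_i$. We work under the hypotheses of [13].

**Assumption 1.** The functions $\phi$ and $g$ have Lipschitz continuous second derivatives near $z^*$, and $\mathcal S_\lambda\ne\emptyset$. The Mangasarian-Fromovitz constraint qualification (MFCQ) holds: some $\bar y$ has $J_i\bar y<0$ for all $i\in\mathcal B$. Finally, $w^T\mathcal L_{zz}(z^*,\lambda^*)w>0$ for every $\lambda^*\in\mathcal S_\lambda$ and every $w\neq0$ with
$$J_iw=0\quad(i\in\mathcal B_+),\qquad J_iw\le0\quad(i\in\mathcal B_0). \tag{3}$$

By (2), every $w$ and every $\lambda^*\in\mathcal S_\lambda$ satisfy
$$\nabla\phi(z^*)^Tw=-\sum_{i\in\mathcal B}\lambda_i^*J_iw. \tag{4}$$
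Taking $w=\bar y$ shows that the polyhedron $\mathcal S_\lambda$ is compact. We also see that if $J_iw\le0$ for all $i\in\mathcal B$, then $\nabla\phi(z^*)^Tw\ge0$, and equality implies (3).

Hoffman's theorem [7] states that the distance from any point to the solution set of a consistent finite system of linear equations and inequalities is at most a fixed multiple of the violation of the system at that point. For $\mathcal S_\lambda$, it gives a constant $\kappa_H$ such that
$$\operatorname{dist}(u,\mathcal S_\lambda)\le\kappa_H\Big(\|\mathcal L_z(z^*,u)\|+\|\min(u,0)\|+\sum_{i\notin\mathcal B}|u_i|\Big)\quad\text{for all }u\in\mathbb R^m. \tag{5}$$
Unmarked norms are Euclidean, and minima and maxima of vectors are taken componentwise.

We consider only radii $\epsilon>0$ small enough that
$$g_i^*+J_ix\le-\epsilon\quad\text{whenever } i\notin\mathcal B\text{ and }\|x\|\le\epsilon. \tag{6}$$
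The next lemma is the only place where the second-order condition is used directly.

**Lemma 1.** *Under Assumption 1, there are $\epsilon,\kappa>0$ with the following property. Let $\lambda^*\in\mathcal S_\lambda$, $\theta\ge0$, and $\|x\|\le\epsilon$, and let $u\in\mathbb R^m$ have $u_i\le\epsilon$ for $i\notin\mathcal B$. Define*
$$p=\big(\mathcal L_{zz}(z^*,\lambda^*)+\theta I\big)x+\nabla\phi(z^*)+J^Tu,\qquad q=\min(u,-g^*-Jx),\qquad e=\|(p,q)\|.$$
*Then $\|x\|\le\kappa e$. If $\theta=0$, then also $\operatorname{dist}(u,\mathcal S_\lambda)\le\kappa e$.*

*Proof.* For $i\in\mathcal B$ we have $q_i=\min(u_i,-J_ix)$. For $i\notin\mathcal B$ we have $q_i=u_i$, by (6).

Suppose that the first bound fails with $\epsilon=1/k$ and $\kappa=k$ for all large $k$. Omitting the index $k$, we obtain a sequence of data $(\lambda^*,\theta,x,u)$ with $0<t:=\|x\|\to0$ and $e/t\to0$. Along a subsequence, $x/t\to w$ with $\|w\|=1$, and $\lambda^*\to\bar\lambda\in\mathcal S_\lambda$.

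Let $i\in\mathcal B$. Since $J_ix\le-q_i$ and $q_i/t\to0$, we have $J_iw\le0$. If $J_iw<0$, then eventually $q_i\ne-J_ix$, so $q_i=u_i$. Thus every index, active or not, eventually has $J_iw=0$ or $u_i=q_i$, and so $u^TJw=q^TJw$. Taking the inner product of $p$ with $w/t$ now gives
$$w^T\mathcal L_{zz}(z^*,\lambda^*)\frac xt+\theta\,\frac{w^Tx}{t}+\frac{\nabla\phi(z^*)^Tw}{t}=\frac{w^Tp-q^TJw}{t}\longrightarrow0 .$$
The first term on the left tends to $w^T\mathcal L_{zz}(z^*,\bar\lambda)w$. The second is eventually nonnegative, and the third is nonnegative by (4). Hence $w^T\mathcal L_{zz}(z^*,\bar\lambda)w\le0$ and the third term is bounded. Since $t\to0$, boundedness forces $\nabla\phi(z^*)^Tw=0$. Then $w$ satisfies (3), contradicting Assumption 1.

Now let $\theta=0$. We have $\mathcal L_z(z^*,u)=p-\mathcal L_{zz}(z^*,\lambda^*)x$, $u\ge q$, and $u_i=q_i$ for $i\notin\mathcal B$. By the first bound, each term on the right of (5) is at most a fixed multiple of $e$. Enlarging $\kappa$ gives the second bound. ∎

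The normalization argument above is standard in stability theory; compare Robinson [10]. The feature we shall exploit is that $\kappa$ does not depend on $\theta$.

Let $\mathcal S=\{z^*\}\times\mathcal S_\lambda$. The error and the residual at $(z,\lambda)$ are
$$\delta(z,\lambda)=\operatorname{dist}\big((z,\lambda),\mathcal S\big),\qquad \eta(z,\lambda)=\big\|\big(\mathcal L_z(z,\lambda),\ \min(\lambda,-g(z))\big)\big\|,$$
abbreviated to $\delta$ and $\eta$. From now on, $a=O(b)$ means that $\|a\|\le Cb$ whenever $\delta$ is below a positive threshold. The constant and the threshold depend only on the problem and the fixed algorithmic parameters. The quantity $b$ need not be small.

Given $(z,\lambda)$, let $\lambda^*$ be the point of $\mathcal S_\lambda$ nearest to $\lambda$. For arbitrary $d\in\mathbb R^n$ and $u\in\mathbb R^m$, put
$$x=z+d-z^*,\qquad v=u-\lambda,\qquad s=\delta+\|d\|+\|v\|. \tag{7}$$
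Then
$$\mathcal L_{zz}(z,\lambda)d+\mathcal L_z(z,u)=\mathcal L_{zz}(z^*,\lambda^*)x+\nabla\phi(z^*)+J^Tu+O(\delta s), \tag{8}$$
$$g(z)+\nabla g(z)^Td=g^*+Jx+O\big(\delta(\delta+\|d\|)\big). \tag{9}$$
Indeed, at $(d,v)=(0,0)$ these are Taylor expansions about $(z^*,\lambda^*)$ with remainder $O(\delta^2)$. The expressions being compared are affine in $(d,v)$, and their coefficient matrices differ by $O(\delta)$.

As a first consequence we recover the known residual estimate of [1, 5].

**Lemma 2.** *Under Assumption 1, $\eta=O(\delta)$ and $\delta=O(\eta)$.*

*Proof.* The function $\eta$ vanishes on $\mathcal S$ and is Lipschitz continuous near it, so $\eta=O(\delta)$. For the converse, apply Lemma 1 with $x=z-z^*$, $u=\lambda$, and $\theta=0$. By (8) and (9) with $d=0$, we get $\delta\le2\kappa e\le2\kappa\eta+O(\delta^2)$. For small $\delta$, the last term can be absorbed on the left. ∎

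## 3. Identifying the Active Constraints

We recall the constructions of [13]. Fix $0<\hat\tau<\tau<1$. For a given $(z,\lambda)$, define
$$\mathcal A=\{i\mid g_i(z)\ge-\eta^\tau\},\qquad \mathcal F=\{u\ge0\mid u_i=0\ (i\notin\mathcal A),\ \|\mathcal L_z(z,u)\|_\infty\le\eta^\tau\}.$$
The estimate $\mathcal A$ of the active set is due to Facchinei, Fischer, and Kanzow [1].

> **Procedure ID0**
>
> 1. Set $\hat{\mathcal A}=\{i\in\mathcal A\mid\lambda_i<\eta^{\hat\tau}\}$.
> 2. Find a maximizer $u$ of $\sum_{i\in\hat{\mathcal A}}u_i$ over $\mathcal F$. Delete from $\hat{\mathcal A}$ every $i$ with $u_i\ge\eta^{\hat\tau}$.
> 3. If an index was deleted and $\hat{\mathcal A}\ne\emptyset$, go to step 2. Otherwise return $\mathcal A_0=\hat{\mathcal A}$ and $\mathcal A_+=\mathcal A\setminus\hat{\mathcal A}$.

The procedure is finite, because each repetition follows a deletion. The *adjusted multiplier* $\hat\lambda$ is any solution of
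$$\max_u\ \min_{i\in\mathcal A_+}u_i\quad\text{subject to}\quad u\in\mathcal F,\quad u_i=0\ \ (i\notin\mathcal A_+), \tag{10}$$
which can be written as a linear program. If $\mathcal A_+=\emptyset$, we take $\hat\lambda=0$.

Let $\epsilon_\lambda=\max_{\lambda^*\in\mathcal S_\lambda}\min_{i\in\mathcal B_+}\lambda_i^*$, with $\epsilon_\lambda=\infty$ if $\mathcal B_+=\emptyset$. Convexity of $\mathcal S_\lambda$ gives $\epsilon_\lambda>0$. The next theorem collects the identification results of [13]. We follow Wright's comparison of thresholds, and use (5) to control all the linear programs at once.

**Theorem 3.** *Under Assumption 1, for all sufficiently small $\delta>0$, the problems in Procedure ID0 and (10) have solutions. For any choice of these solutions,*
$$\mathcal A_+=\mathcal B_+,\qquad\mathcal A_0=\mathcal B_0,\qquad\hat\lambda_i\ge\epsilon_\lambda\ \ (i\in\mathcal B_+),\qquad\delta(z,\hat\lambda)=O(\delta^\tau).$$

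*Proof.* By Lemma 2, $g(z)=g^*+O(\eta)$, and $\mathcal L_z(z,u)=O(\eta)$ uniformly for $u\in\mathcal S_\lambda$. Since $0<\tau<1$, it follows for small $\delta$ that $\mathcal A=\mathcal B$ and $\mathcal S_\lambda\subset\mathcal F$. For any $u\in\mathcal F$, (5) and boundedness of $\mathcal S_\lambda$ give
$$\operatorname{dist}(u,\mathcal S_\lambda)\le\kappa_H\|\mathcal L_z(z^*,u)\|=O\big(\eta^\tau+\eta(1+\|u\|)\big)=O\big(\eta^\tau+\eta\operatorname{dist}(u,\mathcal S_\lambda)\big).$$
Absorbing the last term, we find that
$$\operatorname{dist}(u,\mathcal S_\lambda)=O(\eta^\tau)\quad\text{for all }u\in\mathcal F. \tag{11}$$
In particular, $\mathcal F$ is nonempty and compact, so step 2 is well defined.

If $i\in\mathcal B_0$, then $\lambda_i=O(\eta)$, and $u_i=O(\eta^\tau)$ on $\mathcal F$ by (11). Both are below $\eta^{\hat\tau}$ for small $\delta$, so $i$ starts in $\hat{\mathcal A}$ and is never deleted. On the other hand, whenever $\hat{\mathcal A}$ meets $\mathcal B_+$, the optimal value in step 2 is at least $\epsilon_\lambda>m\eta^{\hat\tau}$, so a deletion occurs. The procedure therefore ends with $\hat{\mathcal A}=\mathcal B_0$.

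The feasible set of (10) is then a closed subset of $\mathcal F$ that contains $\mathcal S_\lambda$. Hence a solution exists, its value is at least $\epsilon_\lambda$, and (11) gives $\delta(z,\hat\lambda)=O(\delta^\tau)$. ∎

## 4. The Stabilized SQP Step

Fix $\sigma\in(0,1]$ and put $\mu=\eta^\sigma$. The sSQP subproblem at $(z,\lambda)$ is
$$\min_d\ \max_{u\ge0}\ \ \nabla\phi(z)^Td+\tfrac12d^T\mathcal L_{zz}(z,\lambda)d+u^T\big(g(z)+\nabla g(z)^Td\big)-\tfrac\mu2\|u-\lambda\|^2, \tag{12}$$
and the proposed iterate is $(z+d,u)$. A *stationary pair* $(d,u)$ is a solution of
$$\mathcal L_{zz}(z,\lambda)d+\mathcal L_z(z,u)=0, \tag{13}$$
$$\min(u,-a)=0,\quad\text{where }a=g(z)+\nabla g(z)^Td-\mu(u-\lambda). \tag{14}$$

For $\mu>0$, condition (14) says exactly that $u$ is the inner maximizer in (12), namely
$$u(d)=\max\big(0,\ \lambda+\mu^{-1}(g(z)+\nabla g(z)^Td)\big).$$
Substituting it reduces (12) to minimizing
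$$\Psi(d)=\nabla\phi(z)^Td+\tfrac12d^T\mathcal L_{zz}(z,\lambda)d+\tfrac\mu2\big(\|u(d)\|^2-\|\lambda\|^2\big),$$
the augmented Lagrangian of the ordinary SQP subproblem (see [4, 6]). This function is continuously differentiable, and $\nabla\Psi(d)$ is the left side of (13) at $u=u(d)$. A *local solution* of (12) is a pair $(d,u(d))$ in which $d$ locally minimizes $\Psi$. Every local solution is stationary.

**Theorem 4.** *Under Assumption 1, there is $r>0$ such that the following statements hold for all sufficiently small $\delta>0$.*

*(i) Subproblem (12) has a local solution with $\|d\|\le r$.*

*(ii) Every stationary pair with $\|d\|\le r$ satisfies*
$$\|d\|+\|u-\lambda\|=O(\delta),\qquad\delta(z+d,u)=O(\delta^{1+\sigma}).$$

*Proof.* Take $r=\epsilon/2$, with $\epsilon$ from Lemma 1, and assume $\delta\le r/2$. Lemma 2 gives $\delta=O(\mu)$ and $\mu=O(\delta^\sigma)$. We use the notation (7), with $u=u(d)$.

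For both parts, consider any $d$ such that
$$\|d\|\le r,\qquad\nabla\Psi(d)+\theta x=0\quad\text{for some }\theta\ge0. \tag{15}$$
Then $\|x\|\le\epsilon$. For $i\notin\mathcal B$, (6) and (9) give $\mu\lambda_i+g_i(z)+\nabla g_i(z)^Td\le-\epsilon+O(\delta)<0$, so $u_i=0$. Lemma 1 therefore applies. By (8) and (15), $p=O(\delta s)$. By (14) and (9),
$$\|q\|\le\|g^*+Jx-a\|\le\mu\|v\|+O(\delta s).$$
Thus $e=O(\mu s)$, and with constants independent of $\theta$,
$$\|x\|=O(\mu s),\qquad\text{and}\qquad\operatorname{dist}(u,\mathcal S_\lambda)=O(\mu s)\ \text{ if }\theta=0. \tag{16}$$

(i) Let $d$ minimize $\Psi$ over the ball $\|z+d-z^*\|\le r/2$. Then $\|d\|\le r$, and the first-order condition on the ball gives (15). The ball contains $0$, so $\Psi(d)\le\Psi(0)$. Also $u(0)=O(1)$, because $g(z)=g^*+O(\mu)$ and $g^*\le0$. These facts and the formula for $\Psi$ yield $\mu\|u\|^2=O(1)$, so $s=O(\mu^{-1/2})$. By (16), $\|x\|=O(\mu^{1/2})$, which is less than $r/2$ for small $\delta$. Hence $d$ lies in the interior of the ball and is a local minimizer of $\Psi$.

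(ii) Now (15) holds with $\theta=0$. By (16), it suffices to show that $s=O(\delta)$. For the primal step, (16) gives
$$\delta+\|d\|\le2\delta+\|x\|=O(\delta+\mu s). \tag{17}$$
For the dual step, put $y=u-\lambda^*$, so that $\|y-v\|\le\delta$ and $\|y\|\le s$. The complementarity conditions in (2) and (14) imply
$$y^T(a-g^*)=-u^Tg^*-(\lambda^*)^Ta\ge0. \tag{18}$$
By (9), (17), and $\delta=O(\mu)$, we have $a-g^*=Jx-\mu v+O\big(\mu(\delta+\mu s)\big)$. Since $J^T$ is constant on $\mathcal S_\lambda$, we also have $\|J^Ty\|\le\|J\|\operatorname{dist}(u,\mathcal S_\lambda)$, so $y^TJx=O(\mu^2s^2)$ by (16). Substituting in (18) and dividing by $\mu$ gives $y^Tv\le O\big(s(\delta+\mu s)\big)$. Therefore
$$\|v\|^2\le y^Tv+\delta s\le O\big(s(\delta+\mu s)\big).$$
By (17), the same bound holds for $(\delta+\|d\|)^2$, and hence for $s^2$. Thus $s=O(\delta+\mu s)$. Since $\mu\to0$ as $\delta\to0$, we conclude that $s=O(\delta)$. ∎

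Restricting a subproblem to a ball is a familiar device. Yamakawa [15] uses it for sSQP under a constraint qualification that makes the multiplier unique. Inequality (18) is the monotonicity relation behind the proximal analysis of multiplier methods [11]. For $\sigma=1$ and pairs near a reference KKT point, the step bound in (ii) is that of [14, Proposition 2.1(i)]. The simplification here is that the single estimate (16) gives both existence and the bound.

## 5. Superlinear Convergence with Multiplier Adjustment

We can now state the algorithm of [13].

> **Algorithm sSQPa**
>
> Choose $\sigma\in(0,1)$, $0<\hat\tau<\tau<1$, a tolerance `tol`, and $(z^0,\lambda^0)$ with $\lambda^0\ge0$.
>
> 1. Set $k=0$. Replace $\lambda^0$ by the adjusted multiplier obtained from Procedure ID0 and (10).
> 2. Solve (12) at $(z^k,\lambda^k)$, with $\mu=\eta(z^k,\lambda^k)^\sigma$, to obtain $(d,u)$.
> 3. **If** $\eta(z^k+d,u)\le\eta(z^k,\lambda^k)^{1+\sigma/2}$, set $(z^{k+1},\lambda^{k+1})=(z^k+d,u)$ and increase $k$ by one. **Otherwise**, replace $\lambda^k$ by the adjusted multiplier at $(z^k,\lambda^k)$.
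> 4. Stop if $\eta(z^k,\lambda^k)<$ `tol`. Otherwise go to step 2.

Since (12) may be nonconvex, step 2 refers to a nearby solution, as it does in [13]. We allow *any* stationary pair with $\|d\|\le r$, where $r$ is the fixed radius in Theorem 4. By that theorem, a stationary pair minimizing $\|(d,u-\lambda)\|$ qualifies near $\mathcal S$, so $r$ need not be known. Statements about limits refer to the iteration with `tol` $=0$.

**Theorem 5 (Wright).** *Under Assumption 1, there are $\bar\delta,\beta>0$ such that Algorithm sSQPa is well defined from every starting point with $\delta(z^0,\lambda^0)\le\bar\delta$. The test in step 3 succeeds at every iteration, and the errors $\delta_k=\delta(z^k,\lambda^k)$, measured after step 1, satisfy*
$$\delta_k\to0,\qquad\delta_{k+1}\le\beta\,\delta_k^{1+\sigma}\quad(k=0,1,2,\dots).$$
*That is, they converge to zero superlinearly with Q-order $1+\sigma$.*

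*Proof.* Consider an allowed step from a point with small $\delta>0$, and let $\delta^+$ and $\eta^+$ be the new error and residual. Theorem 4 and Lemma 2 give $\delta^+=O(\delta^{1+\sigma})$ and $\eta^+=O(\eta^{1+\sigma})$. Hence there are $\rho,\beta>0$ such that, for $0<\delta\le\rho$, an allowed step exists and every allowed step satisfies
$$\delta^+\le\beta\delta^{1+\sigma}\le\delta/2,\qquad\eta^+\le\eta^{1+\sigma/2}. \tag{19}$$
The same is true when $\delta=0$. In that case $(0,\lambda)$ is stationary, and every allowed pair satisfies the hypotheses of Lemma 1 with $x=d$ and $\theta=e=0$, so $\delta^+=\eta^+=0$.

By Theorem 3, step 1 is well defined and gives $\delta_0\le\rho$ if $\bar\delta$ is small enough. (If the starting point is in $\mathcal S$, the feasible sets in Procedure ID0 and (10) equal $\mathcal S_\lambda$, so $\delta_0=0$.) By induction, (19) holds at every iteration, which proves all the claims. ∎

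Unless some iterate lands exactly in $\mathcal S$, Theorem 4(ii) also bounds the length of step $k$ by $C\delta_k$ for a constant $C$. By (19), the steps from $k$ onward have total length at most $2C\delta_k$. The iterates therefore converge to a point of $\mathcal S$, again with Q-order $1+\sigma$. Moreover, with $\lambda^0$ the adjusted multiplier,
$$\|(z^k,\lambda^k)-(z^*,\lambda^*)\|\le(1+2C)\,\|(z^0,\lambda^0)-(z^*,\lambda^*)\|\quad\text{for every }\lambda^*\in\mathcal S_\lambda .$$
An inequality of this form is how local solutions are selected in [13]. Conversely, such an inequality forces $\|d\|\le r$ once its right side is at most $r/2$. Theorem 5 thus covers that selection rule, and Theorem 4(i) supplies local solutions that obey it.

## 6. Summary and Extensions

Wright's theorem follows from Lemma 1 by three short deductions: the residual measures the error, the linear programs stay near the multiplier set, and the subproblem has a solution of the right size. We close with two comments on the hypotheses.

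First, we used positive curvature only on the cone (3), as Assumption 1 requires. Hager's theorem, in the form quoted in the preprint [13], assumes it on the subspace $\{w\mid J_iw=0\text{ whenever }\lambda_i^*>0\}$, which is a stronger condition. An example going back to Robinson [9] shows the difference:
$$\min\ z_1^2-z_2^2\quad\text{subject to}\quad2z_2-z_1\le0,\quad-2z_2-z_1\le0 .$$
Assumption 1 holds at $z^*=0$ with $\mathcal S_\lambda=\{0\}$, but the subspace is all of $\mathbb R^2$ and the Hessian is indefinite. The appeal to Hager's theorem does not cover such problems. The proof above does.

Second, Lemmas 1 and 2 and Theorem 4 use MFCQ only to keep the reference multiplier $\lambda^*$ in a compact set. Suppose that MFCQ is dropped and the second-order condition holds at a single $\bar\lambda\in\mathcal S_\lambda$. It then holds on a compact neighborhood $K$ of $\bar\lambda$ in $\mathcal S_\lambda$, and Lemma 1 holds for $\lambda^*\in K$ with the same proof. Lemma 2 and Theorem 4 follow for $(z,\lambda)$ near $(z^*,\bar\lambda)$, since the multiplier nearest to $\lambda$ then lies in $K$. The bound $2C\delta_0$ on the total step length keeps the unadjusted sSQP iterates in that neighborhood if they start close enough. With $\sigma=1$, the same argument therefore proves the quadratic convergence theorem of Fernández and Solodov [2] for problem (1).
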